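# On the worst-case quality of the tours achieved with a single variant of the Lin-$k$-Opt

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lin-$k$-Opt can reconnect a tour in roughly $2^k(k-1)!$ ways. We ask how good the local minima of the metric Traveling Salesman Problem with $N$ nodes are if only one of these variants is used, in both directions of the tour. For every fixed $k$, we give one variant whose local minima are within a factor $O(N^{1/k})$ of the optimum. This is the best bound known for all variants together, yet a best move can be found in time $O(kN^3)$. We also determine the worst-case order for every variant with $k\le4$ and characterize the variants which beat the order of the Lin-2-Opt. For large $k$, almost every variant has a worst-case exponent of at most $k^{-1/3+o(1)}$.

## I. Introduction: The Traveling Salesman Problem

A traveling salesman has to visit $N$ nodes in a closed tour. If he visits them in the order $\sigma$, his tour has the length

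$$\mathcal H(\sigma)=d(\sigma(N),\sigma(1))+\sum_{i=1}^{N-1}d(\sigma(i),\sigma(i+1)).$$

Throughout this paper, the distances are symmetric and obey the triangle inequality. Local Search shortens the tour with small moves until it reaches a local minimum. The standard move is the Lin-$k$-Opt, which cuts $k$ edges and reconnects the partial sequences.

Stattenberger, Dankesreiter, Baumgartner, and Schneider [1] counted the *variants* of this move, i.e., the reconnections which reuse no cut edge. There are $1,4,25,208$ of them for $k=2,3,4,5$. They also ran Local Search with one variant at a time and observed clear differences in quality. We ask what a single variant can guarantee.

The known guarantees for $k\ge3$ concern the whole move. Chandra, Karloff, and Tovey [2] showed that local minima of the Lin-2-Opt are within a factor $O(\sqrt N)$ of the optimum; the exact factor is found in [3]. They also gave the lower bound $\Omega(N^{1/(2k)})$ for the Lin-$k$-Opt. Zhong [4] proved the upper bound $O(N^{1/k})$ if all moves with at most $k$ cuts are allowed, and for a version of the Lin-Kernighan algorithm. His bound is tight for $k=3,4,6$, and for all $k$ under the girth conjecture of Erdős.

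The whole move is expensive, however. The algorithms of [5,6] search it variant by variant, in time $O(N^{(1/4+o(1))k})$ at best. Time $N^{o(k/\log k)}$ is impossible under the Exponential Time Hypothesis [7].

Let $\rho_\pi(N)$ be the worst ratio between a local minimum of the variant $\pi$ and the optimum, over instances with at most $N$ nodes. A variant may be applied from any starting node and in both directions. In all bounds in terms of $N$, the number $k$ is fixed and the constants may depend on it.

**Theorem 1.** *For every $k\ge2$, there is an explicit variant $Z_k$ with $\rho_{Z_k}(N)=O(N^{1/k})$. The bound holds already for every tour $\sigma$ which no move $Z_k$ shortens in $(\sigma(1),\dots,\sigma(N))$ or in the reverse sequence, with the closing edge left uncut. The best of these moves can be found in time $O(kN^3)$.*

The cut edges and the new edges of a variant form alternating cycles. Let $\ell(\pi)$ be the number of cuts in its longest twisted cycle, as defined in Sec. II, and let $\ell(\pi)=1$ if there is none.

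**Theorem 2.** *If $\ell(\pi)\le3$ or $k\le4$, then $\rho_\pi(N)=\Theta(N^{1/\ell(\pi)})$. If $\ell(\pi)\ge3$, then $\rho_\pi(N)=O(N^{(k-1)/(2k-1)})$. In particular, $\rho_\pi(N)=o(\sqrt N)$ if and only if $\ell(\pi)\ge3$.*

**Theorem 3.** *There are numbers $\varepsilon_k=O(k^{-1/3}\log^{14}k)$ such that the fraction of variants with $\rho_\pi(N)=O(N^{\varepsilon_k})$ tends to $1$ as $k\to\infty$.*

Our reduction to graphs follows Zhong [4]. He may choose the reconnection after he has found a short cycle. With a single variant, the cuts must appear along the tour in a prescribed order, so we face an extremal problem for edge-ordered graphs in the sense of [8].

## II. The Variants of the Lin-$k$-Opt

### A. Notation

A tour can be read in $2N$ ways as a sequence $\sigma$. In a given reading, a move cuts the tour after positions $x_1<\dots<x_k$, such that each partial sequence has at least two nodes. Cut $i$ removes the edge from its *tail* $t_i=\sigma(x_i)$ to its *head* $h_i=\sigma(x_i+1)$. The partial sequence $S_i$ runs from $h_i$ to $t_{i+1}$, and $S_0$ runs from $h_k$ to $t_1$. A bar denotes reversal.

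A variant is a perfect matching of the $2k$ symbols $t_i,h_i$ which contains no pair $t_ih_i$ and joins the sequences to one tour. Its pairs are the *new edges*. We write a variant as the list of sequences following $S_0$. A tour is a local minimum if no move of this variant, in any reading, shortens it. Hence $\rho_\pi$ is unchanged by *rotating* $\pi$ ($i\to i+1$) and by *mirroring* it ($i\to k+1-i$, $t\leftrightarrow h$).

A new edge has one of the types $tt$, $hh$, $th$. Each alternating cycle has equally many edges of types $tt$ and $hh$, and we call it *twisted* if it has any. Thus $\ell(\pi)=1$ means that no sequence is turned around.

### B. Bad local minima

We adapt the construction of [2,4], adding levels to deal with the untwisted cycles.

**Lemma 1.** *We have $\rho_\pi(N)=\Omega(N^{1/\ell})$ for $\ell=\ell(\pi)\in\{1,2,3,4,6\}$. Under the girth conjecture, this holds for every $\ell$.*

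*Proof.* Take a multigraph with $m$ vertices, $e\ge2m$ edges, and girth at least $2\ell$. Decompose it into cycles and a forest, delete the forest, and orient the cycles. Replace each arc $u\to u'$ by the $2k$ arcs $(u,j)\to(u',j+1)$, with levels $j\in\mathbb Z_{2k}$. This covering graph still has girth at least $2\ell$. It has an Eulerian component with $n$ vertices and $N\le2ke$ arcs, where $N/n\ge e/(2m)$.

Follow an Euler tour and create one node for each visit to a vertex. The distance between two distinct nodes is the undirected graph distance plus $1/N$. The Euler tour has length at least $N$, and doubling a spanning tree shows that the optimum is at most $3n$.

Suppose that a move shortens the Euler tour. Then one of its alternating cycles, with $r$ cuts, gives a closed walk consisting of $r$ distinct cut edges and fewer than $r$ other steps.

- If the cycle is twisted, then $r\le\ell$. Some cut edge is used exactly once, so the walk contains a cycle shorter than $2\ell$, which is impossible.
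- If it is untwisted, all cut edges are passed in the same direction. The total change of level then has absolute value between $1$ and $2k-1$, which is also impossible.

Thus $\rho_\pi(2ke)\ge e/(6m)$. For $\ell=1$, take $m=2$. For $\ell=2$, take complete bipartite graphs. For $\ell=3,4,6$, there are graphs of girth at least $2\ell$ with $e=\Theta(m^{1+1/(\ell-1)})$ (see [4, Theorem 1.17]). The girth conjecture asserts their existence for all $\ell\ge2$. ∎

## III. From Tours to Ordered Graphs

### A. The reduction

An *ordered graph* is a simple bipartite graph with a side $A$ of tails, a side $B$ of heads, and a linear order on its edges. Its *mirror* is obtained by exchanging the sides and reversing the order.

A *placement* of $\pi$ puts the cuts on edges $x_1<\dots<x_k$, so that $t_i\in A$ and $h_i\in B$ are the ends of $x_i$. Its *cost* is the sum of the graph distances between the ends of the new edges. It is *improving* if the cost is less than $k$. A graph is *$\pi$-free* if neither it nor its mirror has an improving placement. These definitions make sense for every perfect matching $\pi$ of the symbols.

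**Lemma 2.** *Let the variant $\pi$ have a twisted cycle, and let $1<p\le2$. If $\pi$-free graphs with $v$ vertices have $O(v^p)$ edges, then $\rho_\pi(N)=O(N^{1-1/p})$. Only one reading and its reverse are needed, with the closing edge left uncut.*

*Proof.* Scale the optimum to $1$, so that all distances are at most $1/2$. Put $\eta=1/(3k)$. Discard the closing edge of the local minimum and split the other edges by the parity of their position. Within one parity, consider the edges with length in $(\mu,(1+\eta)\mu]$, where $\mu=(1+\eta)^{-i}$ and $i\ge1$.

Cutting the optimum tour into pieces gives $O(1/\mu)$ clusters of diameter at most $\eta\mu$. Let $A$ and $B$ be two copies of the set of clusters. Each edge under consideration joins the cluster of its tail in $A$ to that of its head in $B$. These edges are ordered by position.

A path of $n$ edges in this multigraph connects nodes at distance at most $n(1+\eta)\mu+(n+1)\eta\mu$. An improving placement therefore gives new edges of total length at most

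$$(k-1)\mu+(3k-2)\eta\mu<k\mu,$$

which shortens the tour. The same holds for the mirror, with the reverse reading.

A placement on $k$ parallel edges would cost at most $k-2$, as new edges of types $tt$ and $hh$ would cost nothing. So all multiplicities are below $k$. Keeping one edge of each parallel class gives a $\pi$-free graph, and hence our class has $O(\mu^{-p})$ edges. Summing $\mu\min(N,\mu^{-p})$ over all $\mu$ gives two geometric series with total $O(N^{1-1/p})$. ∎

### B. Slots

The next lemma is a density increment argument of the kind used for ordered graphs in [9,10].

**Lemma 3.** *For $p>1$ and $q\ge1$, there is $c>0$ such that the following holds for all large $C$. If an ordered graph has $v_0$ vertices and at least $Cv_0^p$ edges, then it or its mirror has a subgraph with sides $A,B$ such that, for some $v\ge1$:*

1. *$|A|\le v$ and $cv\le|B|\le v$;*
2. *the edges form $q$ sets, called slots, each of which precedes the next in the edge order;*
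3. *each vertex of $B$ has exactly $D$ edges in each slot, where $D\ge cCv^{p-1}$.*

*Proof.* Choose a subgraph with $v$ vertices and $e$ edges which maximizes $e/v^p$. Choose an integer $s$ with $(s/2)^{1-1/p}\ge2q$, and assume $C\ge s$. Divide the edge order into $s$ intervals of at most $2e/s$ edges.

Call a vertex *heavy* in an interval if it has at least $D=\lceil e/(2sv)\rceil$ edges there. Let $v_i$ vertices be heavy in interval $i$, and let $e_i$ edges of that interval join two of them. Then $\sum e_i\ge e/2$. Maximality gives $e_i\le e(v_i/v)^p$, so

$$e_i\le(2e/s)^{1-1/p}e_i^{1/p}\le e\,(2/s)^{1-1/p}\,v_i/v .$$

Hence $\sum v_i\ge qv$, and at least $v/s$ vertices are heavy in $q$ or more intervals. At least $v/(2s2^s)$ of these lie on one side and are heavy in the same $q$ intervals. Take them as $B$, mirroring if necessary, and keep $D$ edges at each of them in each of these intervals. ∎

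To prove a bound $O(v^p)$ for $\pi$-free graphs, it thus suffices to find an improving placement in such a subgraph or its mirror when $C$ is large.

### C. Padding

We bound costs by following an alternating cycle, or a part of it, with a walk in the graph. The walk passes the edges of the cuts in the right order and direction. Its other steps are *free*, and the cost is at most their number.

Whenever the walk is at a vertex $b\in B$, we can insert an excursion $b\to a\to b$ along an edge of any slot. One of the two steps serves as a further cut, in whichever direction is required, and the other is free. We call this *padding*. It adds one cut and one free step.

## IV. Quality of a Single Variant: Special Case

### A. The variant $Z_k$

Write $k-1=2\alpha+4n+\beta$ with $\alpha,\beta\in\{0,1\}$. After $S_0$, the variant $Z_k$ lists

- the block $S_2\bar S_1$, if $\alpha=1$;
- the $n$ blocks $S_{j+3}\bar S_{j+4}S_{j+1}\bar S_{j+2}$, for $j=2\alpha,2\alpha+4,\dots$;
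- the block $\bar S_{k-1}$, if $\beta=1$.

Thus $Z_2$ is the Lin-2-Opt, and $Z_3$ is the variant L3O3 of [1].

Call $\{2i,2i+1\}$ the $i$-th *group* of cuts, for $i\ge1$. For even $k$, the last group is just $\{k\}$. A matching is a *chain* if it has a single alternating cycle which can be traversed as follows. First comes cut 1, in either direction. Then come some groups in increasing order (the *up* groups), and then the others in decreasing order (the *down* groups). Each group is passed as $h_{2i},t_{2i},t_{2i+1},h_{2i+1}$, or as $h_k,t_k$ if $2i=k$.

The variant $Z_k$ is a chain. In a block of four sequences, the group $\{j+4,j+5\}$ is up and is entered from $h_{j+1}$. The group $\{j+2,j+3\}$ is down and leads to the last node of the preceding block, or to $t_1$ if there is none. The two resulting strands are joined at the bottom by cut 1, followed by the up group $\{2,3\}$ if $\alpha=1$. They are joined at the top by a new edge if $\beta=0$, and through $h_k,t_k$ if $\beta=1$.

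### B. Length of the local minima

**Lemma 4.** *If $\pi$ is a chain with $k\ge3$ cuts, then $\pi$-free graphs have $O(v^{1+1/(k-1)})$ edges.*

*Proof.* Apply Lemma 3 with $p=1+1/(k-1)$ and slots $E_0<\dots<E_k$. Consider walks $u_0,\dots,u_{k-1}$ with $u_0\in A$ and edges $f_j=u_{j-1}u_j$, where $f_j\in E_{\lfloor j/2\rfloor}$. Whenever both $f_{2i}$ and $f_{2i+1}$ are present, we require $f_{2i}<f_{2i+1}$ if group $i$ is up, and $f_{2i}>f_{2i+1}$ if it is down.

*Two of these walks have the same ends.* Put $\Delta=\lfloor cD/k\rfloor$. Choose $u_1\in B$ uniformly. Choose $f_1$, and later each $f_{2i}$, uniformly among the $D$ edges of its slot at its head. To choose $f_{2i+1}$, pick $j\in\{1,\dots,\Delta\}$ uniformly. Among the edges of $E_i$ at $u_{2i}$, take the $j$-th one after $f_{2i}$, or before it if the group is down. The attempt fails if this edge does not exist.

For fixed $j$, this rule is injective on $E_i$ and undefined on at most $\Delta v$ edges. By induction, each edge of $E_i$ thus occurs as $f_{2i}$ with probability at most $1/(D|B|)$. Each of the at most $k/2$ applications of the rule fails with probability at most $\Delta v/(D|B|)\le1/k$. Different choices give different walks, so there are at least $|B|\Delta^{k-1}/2$ walks. For large $C$, this exceeds $v^2$.

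*The improving placement.* Take two distinct walks $f,f'$ with the same ends, and let $r$ be the last index with $f_r\ne f'_r$. Then $u_r=u'_r$. As the graph is simple, $u_{r-1}\ne u'_{r-1}$, and so $r\ge2$. Consider the closed walk

$$f_1,\dots,f_r,f'_r,\dots,f'_1 .$$

Place cut 1 on $f_1$ or $f'_1$, according to its direction. For each group with $2i+1\le r$, put

$$(x_{2i},x_{2i+1})=\begin{cases}(f_{2i},f_{2i+1})&\text{if it is up,}\\ (f'_{2i+1},f'_{2i})&\text{if it is down.}\end{cases}$$

We are still free to exchange the names of the two walks, and we use this to place the cuts up to $r+1$.

- If $r=2i$, arrange $f_r<f'_r$ and put $(x_r,x_{r+1})=(f_r,f'_r)$.
- If $r=2i+1$ and group $i$ is up, arrange $f_r<f'_r$ and put $x_{r+1}=f'_r$.
- If $r=2i+1$ and group $i$ is down, arrange $f'_{r-1}<f_{r-1}$ and put $x_{r+1}=f_{r-1}$.

In each case $x_1<\dots<x_{r+1}$. The closed walk passes these cuts in the order and direction of the chain, and it has $r-1$ free steps.

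The remaining cuts belong to groups above $i$, which form one contiguous part of the chain. If $r$ is even, this part lies directly before or after group $i$, where the walk is in $B$. If $r$ is odd, this part contains cut $r+1$. The step of that cut starts in $B$ and is followed by a free step back to $B$. So in both cases we can insert each remaining cut $j$ by padding, using the slot $E_j$. The total cost is at most $(r-1)+(k-r-1)=k-2$. ∎

Lemmas 2 and 4 give the bound of Theorem 1; for $k=2$, use Lemma 2 with $p=2$. Since $\ell(Z_k)=k$, Lemma 1 shows that the bound is tight for $k=2,3,4,6$.

### C. Finding the best move

We use dynamic programming over the blocks, in the spirit of [5,6]. Let $t(y)$, $h(y)$, and $d_y$ be the tail, head, and length of the edge at position $y<N$. Write $y\prec y'$ for $y+2\le y'$.

Let $F(u,y)$ be the least change of length for a partial move whose last cut is at $y$ and whose partial tour ends in the node $u$. Initially $F(t(y),y)=-d_y$, and all other entries are infinite. A block of four sequences with cuts $y_1\prec\dots\prec y_5$ turns $F$ into $F'$, where

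$$\begin{aligned}
F_1(y_1,y_3)&=\min_u\,[F(u,y_1)+d(u,h(y_3))],\\
F_2(y_1,y_2,y_4)&=\min_{y_3:\,y_2\prec y_3\prec y_4}[F_1(y_1,y_3)+d(t(y_2),t(y_3))-d_{y_3}],\\
F_3(y_2,y_4)&=\min_{y_1\prec y_2}[F_2(y_1,y_2,y_4)+d(h(y_1),h(y_4))],\\
F'(h(y_2),y_5)&=\min_{y_4\prec y_5}[F_3(y_2,y_4)+d(t(y_4),t(y_5))-d_{y_2}-d_{y_4}-d_{y_5}].
\end{aligned}$$

Each line takes time $O(N^3)$, the second one being a running minimum as $y_4$ grows. The short first and last blocks and the final new edge involve at most three indices each. This completes the proof of Theorem 1.

## V. Quality of a Single Variant: General Case

### A. Cuts with a common tail

Place an interval $W$ of consecutive cuts on edges with one common tail, and reserve slots in the right order for the other cuts. Removing $W$ from the alternating cycles leaves some complete cycles and $|W|$ paths, which we call *arcs*. A *head arc* joins two heads of $W$, a *tail arc* joins two tails, and the other arcs are *mixed*. There are equally many head arcs and tail arcs. An arc is *empty* if it contains no cut.

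By padding, a complete cycle with $n$ cuts costs at most $n$. An arc with $n$ cuts costs at most $n+1$ if it is mixed, and at most $n+2$ otherwise. An empty tail arc costs $0$. Call a head arc *bridged* if its $n$ cuts have been placed at a cost of at most $n$. Summation gives

$$\text{cost}\le k-2\,(\#\text{empty tail arcs}-\#\text{unbridged head arcs}).\tag{1}$$

### B. Variants with short twisted cycles

All lower bounds in Theorem 2 follow from Lemma 1. For $\ell=1$, the upper bound holds for every tour. For $\ell=2$, it follows from Lemma 2 with $p=2$.

**The case $\ell=3$.** A twisted cycle with three cuts has one new edge of each type. After mirroring and rotating, we may assume that both ends of cut $k$ are joined to heads, say $h_k$ to $h_y$ and $t_k$ to $h_z$. Put $W=\{1,\dots,k-1\}$, and apply Lemma 3 with $p=3/2$ and two slots.

Some tail $a$ has at least $cD$ edges in the first slot. Mark every $k$-th of them, except among the last $k$. The heads of the marked edges have at least $(cD/k-2)D>v$ edges in the second slot, so two of them have a common neighbor $a'$ there.

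Place $y$ and $z$ on these two marked edges in the right order, and the rest of $W$ on other edges at $a$ in the first slot. Place cut $k$ on the edge of the second slot from $a'$ to $h_y$. The only nonempty arc is now a bridged head arc, so the placement is improving by (1). Lemma 2 gives $\rho_\pi=O(N^{1/3})$.

**The case $\ell\ge3$.** Among the new edges of type $tt$ or $hh$ in cycles with at least three cuts, choose one whose cuts $i<j$ have the least difference. After mirroring, it is $t_it_j$. Put $W=\{i,\dots,j\}$. By minimality, every empty head arc lies in a cycle with two cuts, and this cycle also has an empty tail arc. So there are more empty tail arcs than empty head arcs.

Apply Lemma 3 with $p=2-1/k$, taking one slot for $W$ and one for each other cut. For these $q\le k$ slots, we have $|B|D^q\ge kv^q$ when $C$ is large. By double counting, we can choose one tail per slot such that some $k$ heads are adjacent to each chosen tail in its slot.

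Place $W$ at its chosen tail, using these heads. In each nonempty head arc, pick one cut and join the two ends of the arc through the tail chosen for that cut. This gives one cut and one free step, and padding then bridges the arc. By (1) and Lemma 2, $\rho_\pi=O(N^{(k-1)/(2k-1)})$.

### C. The Lin-3-Opt and the Lin-4-Opt

Table I lists the variants up to rotation and mirroring. The seven classes for $k=4$ were found by Lancia and Dalpasso [11].

**Table I.** The variants for $k=3$ and $k=4$. The names L3O1, …, L4O2 are those of [1].

| Class | Representative | New edges | Size | $\ell$ | $\rho_\pi(N)$ |
|---|---|---|---|---|---|
| L3O1 | $S_2S_1$ | $t_1h_2,\ t_3h_1,\ t_2h_3$ | 1 | 1 | $\Theta(N)$ |
| L3O2, L3O3, L3O4 | $S_2\bar S_1$ | $t_1h_2,\ t_3t_2,\ h_1h_3$ | 3 | 3 | $\Theta(N^{1/3})$ |
| (a) L4O1 | $S_3S_2S_1$ | $t_1h_3,\ t_4h_2,\ t_3h_1,\ t_2h_4$ | 1 | 1 | $\Theta(N)$ |
| (b) | $\bar S_2\bar S_3S_1$ | $t_1t_3,\ h_2t_4,\ h_3h_1,\ t_2h_4$ | 2 | 2 | $\Theta(N^{1/2})$ |
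| (c) | $\bar S_1S_2\bar S_3$ | $t_1t_2,\ h_1h_2,\ t_3t_4,\ h_3h_4$ | 2 | 2 | $\Theta(N^{1/2})$ |
| (d) $Z_4$ | $S_2\bar S_1\bar S_3$ | $t_1h_2,\ t_3t_2,\ h_1t_4,\ h_3h_4$ | 4 | 4 | $\Theta(N^{1/4})$ |
| (e) contains L4O2 | $S_3S_2\bar S_1$ | $t_1h_3,\ t_4h_2,\ t_3t_2,\ h_1h_4$ | 4 | 4 | $\Theta(N^{1/4})$ |
| (f) | $S_3S_1\bar S_2$ | $t_1h_3,\ t_4h_1,\ t_2t_3,\ h_2h_4$ | 8 | 4 | $\Theta(N^{1/4})$ |
| (g) | $\bar S_1S_3\bar S_2$ | $t_1t_2,\ h_1h_3,\ t_4t_3,\ h_2h_4$ | 4 | 4 | $\Theta(N^{1/4})$ |

It remains to prove the upper bounds for (d)–(g). By Lemma 2, we need the bound $O(v^{4/3})$ for $\pi$-free graphs.

The matchings (d) and (e) are chains, so Lemma 4 applies. The matching (f) becomes a chain under the renumbering $i\to5-i$, with the letters $t,h$ kept. So Lemma 4 applies to the graph with its edge order reversed.

For (g), the counting in Lemma 4 gives two distinct walks with the same ends and with $f_2<f_3$ and $f'_2<f'_3$. If $f_1\neq f'_1$, say $f_1<f'_1$, then the placement $(f_1,f'_1,f_2,f_3)$ costs at most $2$. Otherwise the four edges in $E_1$ form a 4-cycle, and we may assume $f_2<f'_2$.

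- If $f_3<f'_2$, the placement $(f_2,f_3,f'_2,f'_3)$ costs $0$.
- If $f'_2<f_3$, take an edge $g\in E_2$ at $u_3$. Then $(f_2,f'_2,f_3,g)$ costs at most $2$ for the mirrored matching $h_1h_2,\ t_1t_3,\ h_3h_4,\ t_2t_4$. This is an improving placement of (g) in the mirror.

This completes the proof of Theorem 2.

### D. A randomly chosen variant

Let $k$ be large, and put

$$\lambda=\lceil\log_2k\rceil,\quad w=\lambda^4,\quad R=\lfloor k^{1/3}/\lambda^{10}\rfloor,\quad s=\lfloor k/(2R\lambda^9)\rfloor,\quad L=2Rs .$$

A *stretch* is a directed run of $s$ cuts which follow each other on an alternating cycle.

**Lemma 5.** *A fraction $1-o(1)$ of the variants has the following two properties.*

(i) *Some interval $W$ of $w$ cuts in the middle third of $\{1,\dots,k\}$ has an empty tail arc, and all its head arcs contain at least $L$ cuts.*

(ii) *For any two disjoint stretches and any interval $J$ of $s$ cuts, there are cuts $j,j+1\in J$ lying in the first and the second stretch, respectively, both passed from head to tail.*

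*Proof.* There are $2^{k-1}(k-1)!$ reconnections [1], and each old edge is reused in a fraction $1/(2k-2)$ of them. So at least a quarter of them are variants. Hence variants form at least a fraction $1/(8k)$ of all $(2k-1)!!$ perfect matchings. It suffices to show that a uniformly random matching fails with probability $o(1/k)$.

Expose the matching along its alternating cycles. When $i$ new edges remain, the next one closes a cycle with probability $1/(2i-1)$. The number $X$ of cycles therefore satisfies $\mathbb E\,2^X=\prod_{i\le k}\frac{2i}{2i-1}\le2k$. Except with probability $2/k^2$, we have $X\le3\lambda$, so some cycle has at least $k/(3\lambda)$ cuts.

Condition on the cycle lengths. The matching is then generated by distributing the cuts uniformly over the $k$ places on the cycles, with independent random directions.

For (i), take $\lfloor k/(20\lambda w)\rfloor$ disjoint intervals of $w$ cuts in the middle third, and reveal their places one interval at a time. At each stage, at least $k/(5\lambda)$ pairs of adjacent places on the long cycle are vacant. Two given cuts of the next interval are thus joined there by a $tt$ edge with probability at least $1/(10\lambda k)$.

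Given this, the probability that any other two cuts of the interval are within distance $L$ on a cycle is at most $4Lw^2/k\le1/2$. If none are, the interval satisfies (i), as $L\le k/(3\lambda)-2$. These successful events are disjoint for different pairs, so each interval succeeds with conditional probability $\Omega(w^2/(\lambda k))$. All intervals fail with probability $e^{-\Omega(\lambda^2)}$.

For (ii), fix the places and directions of the stretches, and fix $J$. Reveal $\lfloor s/4\rfloor$ disjoint pairs $j,j+1$ of $J$ in turn. Each succeeds with conditional probability at least $(s/(2k))^2/4$. All fail with probability $e^{-\Omega(s^3/k^2)}=e^{-\Omega(\lambda^3)}$, and there are only $O(k^3)$ choices to consider. ∎

**Lemma 6.** *If $\pi$ satisfies (i) and (ii), then $\pi$-free graphs have $O(v^{1+w/R})$ edges.*

*Proof.* Apply Lemma 3 with $p=1+w/R$. Use $wR+1$ *special* slots, with $k$ further slots before, between, and after them. Assign distinct special slots uniformly at random: one to $W$, and a sequence of $R$ to each of its at most $w$ head arcs.

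A *double step* in a slot leads from a head along a uniformly chosen edge of this slot to a tail, and then along a uniformly chosen edge of this slot to a head. It preserves the uniform distribution on $B$. We use the entropy increments of such walks, an idea from the theory of random walks on groups [12]. All entropies are conditional on the assignment of slots.

Let $H_r$ be the entropy of the end of $r$ double steps in distinct random special slots, given the uniformly distributed start. Since $H_0=0$ and $H_R\le\log v$, some $r<R$ has $H_{r+1}-H_r\le(\log v)/R$.

Make one double step $b_0\to a\to b_1$ in the slot of $W$, with $b_0$ uniform. From $b_1$, run one independent walk for each head arc $j$. It makes $r$ double steps in the first $r$ slots of that arc and ends in $Y_j$. By the Markov property,

$$I(b_1;Y_j\mid a)=H(Y_j\mid a)-H(Y_j\mid b_1)\le H(Y_j\mid b_0)-H_r=H_{r+1}-H_r .$$

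The $Y_j$ are independent given $(a,b_1)$. The edge $ab_1$ is uniform in its slot, so $H(b_1\mid a)\ge\log(D|B|/v)\ge\log(cD)$. For large $C$, it follows that

$$H(b_1\mid a,Y_1,Y_2,\dots)\ge\log(cD)-\frac wR\log v\ge\log w .$$

We can therefore fix the slots, $a$, and the $Y_j$ such that $w$ heads are possible values of $b_1$. Each of them is adjacent to $a$ in the slot of $W$ and reaches every $Y_j$ by $r$ double steps in the slots of arc $j$. Place $W$ on the edges from $a$ to these heads.

Since $wRs\le k/\lambda^5$, there are $wR$ disjoint intervals of $s$ cuts on each side of $W$. Attach distinct intervals to the other special slots, such that these intervals and $W$ are ordered like their slots.

Now consider head arc $j$, with ends $b\ne b'$. Follow the walks from $b$ and $b'$ towards $Y_j$ until they first meet at the end of a double step, say the $n$-th. For $i\le n$, the first edges $e_i,e'_i$ of their $i$-th double steps have different heads. So they are distinct edges of the same special slot.

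From each end of the arc, mark off $R$ consecutive stretches directed inwards. They are disjoint by (i). By (ii), the interval attached to the slot of $e_i$ contains two consecutive cuts, one in the $i$-th stretch from each end. Both are passed from head to tail going inwards, and we can prescribe that they are ordered like $e_i$ and $e'_i$. Place them on these edges.

The two walks join to a walk from $b$ to $b'$ with $2n$ cuts and $2n$ free steps, which visits $B$ between any two cuts. Padding bridges the arc, and the slots which are not special suffice to keep all padded cuts in the right order. Thus every head arc is bridged, and the placement is improving by (1). ∎

By Lemma 2, these variants have $\rho_\pi(N)=O(N^{w/R})$, where $w/R=O(k^{-1/3}\log^{14}k)$. This proves Theorem 3.

## VI. Summary

For the metric Traveling Salesman Problem, one variant of the Lin-$k$-Opt, used in both directions, attains the guarantee $O(N^{1/k})$ known for the whole move. Its best move can be found in time $O(kN^3)$. For $k=3,4,6$, adding all other variants improves the worst case by at most a constant factor, and under the girth conjecture this holds for every fixed $k$.

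The choice of the variant matters. Of the 25 variants of the Lin-4-Opt, one has ratio $\Theta(N)$, four have ratio $\Theta(N^{1/2})$, and twenty have ratio $\Theta(N^{1/4})$. For large $k$, a randomly chosen variant almost always has a smaller worst-case exponent than the whole Lin-$r$-Opt, for every $r$ up to $k^{1/3-o(1)}$. This follows from Theorem 3 and the lower bound of [2].

These results are asymptotic, with constants that grow quickly with $k$, and they do not bound the number of moves needed to reach a local minimum. We leave open whether $\rho_\pi(N)=O(N^{1/\ell(\pi)})$ holds for every variant.
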